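# Debiasing Sketched Ridge Regression: The Optimal Bias of a Gaussian Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the bias of a ridge regression estimator can be when it is computed from one Gaussian sketch of size $s$. For a design with $r$ columns and $s\ge Cr$, Liu and Schäfer bounded the bias of the $k$-step bootstrap by $(r/s)^{(k+2)/2}$. Let $d<r$ be the effective dimension. We first show that the sharp order for this estimator is $((d+1)/s)^{k+1}$, with an analogous result for linear aggregation. Our main result is a determinant-weighted aggregate of sketched solutions whose relative bias is at most $(ed/(s-2))^{s-2}$ for every design. If $d\le(1-\eta)s$, its coordinatewise $L_p$ risk is $O(s^{-1/2})$, however large $r$ is. For $s\lesssim r$, it has the cost of one sketched solve. A lower bound over all estimators shows that the minimax bias is $(\Theta(d/s))^s$ for $1\le d\le s$.

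## 1 Introduction

Let $A\in\mathbb R^{n\times r}$ have full column rank, let $b\in\mathbb R^n$, and let $\gamma>0$. The ridge objective $\|Ax-b\|^2+\gamma\|x\|^2$ is minimized at
$$x^*=H^{-1}A^\top b,\qquad H=A^\top A+\gamma I.$$
A Gaussian sketch is a matrix $S\in\mathbb R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries. It gives the classic and Hessian sketch solutions
$$\hat x_c=(A^\top S^\top SA+\gamma I)^{-1}A^\top S^\top Sb,\qquad \hat x_h=(A^\top S^\top SA+\gamma I)^{-1}A^\top b.$$
Both are biased. We ask how much of the bias can be removed without reading the data again.

### 1.1 Motivation

When many workers average independent sketched solutions, the bias sets the attainable accuracy. Liu and Schäfer [1] reduce it by combining $m$ plug-in estimators. Their main theorem concerns the Gaussian bootstrap with $k=m-1$ steps. It states that
$$\|\mathbb E\hat x-x^*\|_\infty\lesssim_{m,\|A\|,\gamma,\|b\|}(r/s)^{(m+1)/2}\qquad\text{for }s\ge Cr. \tag{1}$$
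They obtain the same rate for linear aggregation and leave lower bounds open.

The bound (1) is polynomial in $r/s$, and its constant deteriorates with $\|A\|^2/\gamma$. It also excludes sketches with fewer than $r$ rows, although ridge regression can be sketched down to its effective dimension.

Those small sketches are the difficult case. When $s\ge r+2$, adding independent Gaussian noise to $SA$ simulates a sketch of $A$ stacked on $\sqrt\gamma I$. The known unbiasedness of Gaussian sketched least squares [2] then removes the bias entirely. We show that no unbiased estimator exists when $r=s+1$, but that the bias can be exponentially small once $s$ exceeds the effective dimension by a constant factor.

### 1.2 Related work

Our use of determinants comes from two papers. Dereziński and Mahoney [3] weight local inverse Hessians by their determinants and normalize across workers. This is consistent as the number of workers grows. Dereziński, Bartan, Pilanci and Mahoney [4] obtain exact unbiasedness by tilting the law of the sketch with a determinant and shrinking the penalty to $\gamma(1-d/s)$. Their sketch has random size, and its law depends on $A$. We keep an ordinary Gaussian sketch of fixed size, so the normalization must come from that one sketch.

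For ordinary sketches, penalty corrections are studied in [2, 5, 6]. The dimension-free guarantee of Romanov, Zhang and Pilanci [6], for a related sketch of the features, retains an error term of order $s^{-1/2}$. Inversion bias for sparse and sampling sketches is treated in [7, 8]. Ma, Li and Drineas [9] contract the bias geometrically by iterating with fresh sketches, which requires further access to the data.

Higher-order debiasing of general smooth functionals is developed in [10, 11, 12]. Our lower bound uses the classical method of two priors, as in [13]. We know of no earlier determination of the minimax bias for sketched ridge regression.

### 1.3 Notation

Unmarked norms are Euclidean or operator norms, and $\|x\|_H^2=x^\top Hx$. Thus $\sqrt\gamma\|x\|_\infty\le\|x\|_H$ and $\|x^*\|_H\le\|b\|$. Subscripts on $\lesssim$ list the parameters on which the constant depends.

Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $A$. Set
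$$q_i=\frac{\sigma_i^2}{\sigma_i^2+\gamma},\qquad d=\sum_{i=1}^r q_i .$$
The number $d$ is the effective dimension. Let $T\subseteq\{1,\dots,r\}$ contain each $i$ independently with probability $q_i$, and put $N=|T|$ and $N_{-i}=|T\setminus\{i\}|$.

A *Wishart chain* with sample size $s$ is a sequence $C_0,C_1,\dots$ in which $C_j$ is the sample second-moment matrix of $s$ independent draws from $\mathcal N(0,C_{j-1})$.

### 1.4 Outline and contributions

1. Section 2 improves (1) to the sharp order $((d+1)/s)^m$ for the same estimators, with no dependence on the condition number.
2. Section 3 contains the main result. It gives an estimator with an exact bias formula, relative bias at most $(ed/(s-2))^{s-2}$, and $L_p$ risk $O(s^{-1/2})$.
3. Section 4 shows that this bias is optimal up to a constant in the base of the exponential, and that $s=d$ is the worst-case threshold.

All proofs are in the appendices.

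## 2 The Sharp Order of Bootstrap and Linear Aggregation

Start a Wishart chain at $C_0=[A\ b]^\top[A\ b]$, with $C_1=[SA\ Sb]^\top[SA\ Sb]$. As observed in [1], either sketched solution is a plug-in estimator $f(C_1)$ of $x^*=f(C_0)$. Up to a linear change of coordinates, the two corrections studied there are
$$\hat x^{\rm boot}=\sum_{j=1}^m(-1)^{j+1}\binom mj f(C_j),\qquad \hat x^{\rm agg}=\sum_{j=1}^m c_jf(\hat C_{s_j}),\quad c_j=\prod_{i\ne j}\frac{s_j}{s_j-s_i}.$$
Here $\hat C_{s_j}$ comes from a sketch of size $s_j$. As in [1], we assume $s/K\le s_1<\dots<s_m=s$ and $\sum_j|c_j|\le K$. For the bootstrap, set $s_1=\dots=s_m=s$ in what follows.

**Theorem 2.1.** *Let $\hat x$ be either correction of either sketched solution, and let $\eta\in(0,1)$. If $d\le(1-\eta)s_1$ and $s\ge s_0(m,\eta,K)$, then*
$$\|\mathbb E\hat x-x^*\|_H\lesssim_{m,\eta,K}\Big(\frac{d+1}{s}\Big)^m\|b\|.$$
*This order cannot be improved. For the Hessian sketch with $s_1>r+1$,*
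$$\lim_{\gamma\downarrow0}(\mathbb E\hat x-x^*)=(-1)^{m-1}\prod_{j=1}^m\frac{r+1}{s_j-r-1}\;(A^\top A)^{-1}A^\top b. \tag{2}$$

Each correction step therefore gains a factor $(d+1)/s$, where (1) gives $\sqrt{r/s}$. By (2), faster than polynomial decay is out of reach for any fixed number of steps.

## 3 Bias Reduction via Determinantal Aggregation

### 3.1 The estimator and its bias

Let $s\ge3$, and write
$$\nu=s-2,\qquad Z=\sqrt{s/\gamma}\,SA,\qquad y=\sqrt{s/\gamma}\,Sb,\qquad u=A^\top b/\gamma .$$
For $U\in\mathbb R^{s\times2}$ with orthonormal columns, let $U_\perp\in\mathbb R^{s\times\nu}$ complete it to an orthogonal matrix. Put $Z_U=U_\perp^\top Z$ and $y_U=U_\perp^\top y$. For $t>0$, define
$$\phi_c(U,t)=(Z_U^\top Z_U+tI)^{-1}Z_U^\top y_U,\qquad \phi_h(U,t)=t\,(Z_U^\top Z_U+tI)^{-1}u .$$
These are sketched solutions with two rotated rows removed and with penalty $\gamma t/s$. We give them the weight
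$$w(U,t)=\frac1{\nu!}\exp\Big(-t-\tfrac12\|U^\top Z\|_F^2\Big)\det(tI_\nu+Z_UZ_U^\top).$$
With $dU$ the uniform probability measure, our estimators are
$$\tilde x_c=\iint w\,\phi_c\,dt\,dU,\qquad \tilde x_h=\iint w\,\phi_h\,dt\,dU. \tag{3}$$
The first uses only $(SA,Sb)$, and the second only $(SA,A^\top b)$. Neither requires knowledge of $d$.

The determinant cancels the denominator of the matrix inverse. The two removed rows estimate the normalizing constant $\det(I+A^\top A/\gamma)^{-1}$ without bias. The remaining bias can be computed exactly.

**Theorem 3.1.** *For all $A,b,\gamma$, all $s\ge3$ and all $i$,*
$$\langle v_i,\mathbb E\tilde x_c-x^*\rangle=-\mathbb P(N_{-i}\ge s-2)\,\langle v_i,x^*\rangle,$$
$$\langle v_i,\mathbb E\tilde x_h-x^*\rangle=-\mathbb P(N_{-i}\ge s-1)\,\langle v_i,x^*\rangle.$$
*Consequently, either estimator $\tilde x$ satisfies*
$$\|\mathbb E\tilde x-x^*\|\le\tau\|x^*\|,\qquad \|\mathbb E\tilde x-x^*\|_H\le\tau\|x^*\|_H,\qquad \tau=\Big(\frac{ed}{s-2}\Big)^{s-2}.$$
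*If $d\le s-2$, then $\tau$ may be replaced by $e^{-d}\tau$. If $s\ge r+2$, both estimators are unbiased.*

A product of a determinant and an exponential could have very large variance. Averaging over $U$ prevents this, because it makes the weights a sub-probability measure for every sketch.

**Lemma 3.2.** *For every matrix $Z$ with $s$ rows, $\iint w(U,t)\,dt\,dU\le1$.*

### 3.2 Computation and risk

The integrals (3) can be evaluated by importance sampling without changing their expectations. One draw is generated as follows.

1. Draw $t$ from the density $g(t)=\sqrt s/(\pi\sqrt t\,(s+t))$. This is $s$ times a squared Cauchy variable.
2. Set $\Omega=ZZ^\top+(t+1)I$. Let $U$ be an orthonormal basis for the span of two independent $\mathcal N(0,\Omega^{-1})$ vectors.
3. Return $\omega\,\phi(U,t)$, where $\phi$ is $\phi_c$ or $\phi_h$ and
$$\omega=\frac{w(U,t)\det(U^\top\Omega U)^{s/2}}{g(t)\det\Omega}.$$

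The span in step 2 has density $\det\Omega\,\det(U^\top\Omega U)^{-s/2}$ with respect to the uniform law [14]. Such proposals are standard for weights with a quadratic exponent [15]. Let $\bar x$ be the average of $s^2$ draws. Then $\mathbb E[\bar x\mid S]=\tilde x$, so Theorem 3.1 holds unchanged for $\bar x$.

**Theorem 3.3.** *The estimator $\bar x$ can be computed from the sketch in $O(s^2r+s^3)$ operations. Let $p\ge1$ and $\eta\in(0,1)$. If $d\le(1-\eta)s$ and $s\ge s_0(p,\eta)$, then for both sketch types and every $v\in\mathbb R^r$,*
$$\|\langle v,\tilde x-x^*\rangle\|_{L_p}+\|\langle v,\bar x-x^*\rangle\|_{L_p}\lesssim_{p,\eta}\frac{\|v\|_{H^{-1}}\|b\|}{\sqrt s}.$$

For $s\lesssim r$, this cost has the order of one direct sketched solve. Every coordinate has $L_p$ risk $O(\|b\|/\sqrt{\gamma s})$. The corresponding corollaries in [1] reach the rate $s^{-1/2}$ under $r\asymp s^\alpha$ with $\alpha<1$.

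Summing the case $p=2$ over the rows of $A$ gives a guarantee for distributed averaging.

**Corollary 3.4.** *If $d\le(1-\eta)s$ and $s\ge s_0(\eta)$, the average $\bar x_M$ of $M$ independent copies of $\bar x$ satisfies*
$$\mathbb E\|A(\bar x_M-x^*)\|^2\lesssim_\eta\Big(\frac d{sM}+e^{-2d}\tau^2\Big)\|b\|^2 .$$

## 4 Lower Bounds for All Estimators

In this section, an estimator is any measurable, possibly randomized, function of $(SA,Sb,A^\top b,\gamma)$. This includes all the estimators above. Define the minimax bias
$$\mathcal B(s,D)=\inf_{\hat x}\ \sup_{A,b:\ d\le D}\ \frac{\sqrt\gamma\,\|\mathbb E\hat x-x^*\|_\infty}{\|b\|}.$$
The supremum ranges over all dimensions and all $b\neq0$. An estimator without a finite mean has infinite bias. No restriction is placed on variance or running time.

**Theorem 4.1.** *Let $0<D\le s+1$ and $\delta=D/(s+2)$. Then*
$$\mathcal B(s,D)\ge\frac{\sqrt D}{8(s+2)^2}\,\rho^{\,s+1},\qquad \rho=\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}\ge\frac\delta4 .$$
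*The bound already holds over designs with $r=s+1$.*

Since $\sqrt\gamma\|x^*\|\le\|b\|/2$, Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that, for $s\ge3$ and $1\le D\le s$,*
$$(cD/s)^s\le\mathcal B(s,D)\le(CD/s)^s .$$
*For fixed $\alpha\in(0,1)$,*
$$\frac{1-\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}}\le\liminf_{s\to\infty}\mathcal B(s,\alpha s)^{1/s}\le\limsup_{s\to\infty}\mathcal B(s,\alpha s)^{1/s}\le\alpha e^{1-\alpha}<1 .$$

The left side tends to $1$ as $\alpha\uparrow1$, and $\mathcal B$ is nondecreasing in $D$. Thus $\mathcal B(s,\alpha s)$ decays exponentially if and only if $\alpha<1$. The risk has the same threshold.

**Proposition 4.3.** *For every estimator,*
$$\sup_{A,b:\ d\le s+1}\ \max_i\ \frac{\sqrt\gamma\;\mathbb E|\hat x_i-x_i^*|}{\|b\|}\ge\frac1{12}.$$

## 5 Conclusions and Open Questions

Under Gaussian sketching, the $m$-term bootstrap and linear aggregation have worst-case bias of order $((d+1)/s)^m$. The best possible bias is $(\Theta(d/s))^s$, and determinantal aggregation attains it with risk $O(s^{-1/2})$.

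Our bounds leave a factor of at most $4e$ in the asymptotic base of the exponential. They also concern Gaussian sketches only, so the bounds of [1] for discrete sketches are not improved here. An extension would need a replacement for the two-row estimate of the normalizing determinant.

## References

[1] Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

[2] B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: Exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.

[3] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[4] M. Dereziński, B. Bartan, M. Pilanci and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. NeurIPS, 2020.

[5] F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. ICML, 2023.

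[6] E. Romanov, F. Zhang and M. Pilanci. Newton meets Marchenko–Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374, 2024.

[7] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. COLT, 2021.

[8] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. ICML, 2025.

[9] L. Ma, Q. Li and P. Drineas. The advantages of fresh sketching for ridge regression. arXiv:2609.38565, 2026.

[10] V. Koltchinskii and M. Zhilova. Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. Ann. Statist. 49, 2021.

[11] V. Koltchinskii. Estimation of smooth functionals of covariance operators: Jackknife bias reduction and bounds in terms of effective rank. Ann. Inst. Henri Poincaré Probab. Stat. 61, 2025.

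[12] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 1999.

[14] Y. Chikuse. The matrix angular central Gaussian distribution. J. Multivariate Anal. 33, 1990.

[15] J. T. Kent, A. M. Ganeiber and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. J. Comput. Graph. Statist. 27, 2018.

[16] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23, 2017.

[17] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

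[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

## A Organization of the Appendices

Appendix B collects Gaussian estimates, and Appendix C treats the bootstrap and linear aggregation. Appendices D and E give the bias and risk of the new estimator. Appendix F proves the lower bounds.

Dividing $A$ and $b$ by $\sqrt\gamma$, we assume $\gamma=1$ throughout. Write $\Sigma=A^\top A$, so that $H=I+\Sigma$. For the upper bounds, we also rotate coordinates so that $\Sigma=\operatorname{diag}(\lambda_i)$, with $\lambda_i=\sigma_i^2$.

## B Gaussian Estimates

We use three published inequalities.

* **(G1)** [16] If $\hat C$ is the second-moment matrix of $s$ independent draws from $\mathcal N(0,C)$, then
$$\big\|\|\hat C-C\|\big\|_{L_p}\lesssim_p\sqrt{\|C\|\operatorname{tr}C/s}+\operatorname{tr}C/s.$$
* **(G2)** [17, Proposition A.3] For a standard Gaussian $s\times k$ matrix with $2\le k\le s$,
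$$\mathbb P(\sigma_{\min}^{-1}\ge x)\le\Big(\frac{e\sqrt s}{(s-k+1)x}\Big)^{s-k+1}.$$
* **(G3)** [18] A smooth function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L_p}\lesssim_p\big\|\|\nabla f\|\big\|_{L_p}$.

**Lemma B.1.** *Consider Wishart chains with sample size $s$.*

*(i) If $\|C_0\|\le K$ and $\operatorname{tr}C_0\le K\delta s$ with $\delta\le1$, then $\big\|\|C_j-C_0\|\big\|_{L_p}\lesssim_{j,p}K\sqrt\delta$.*

*(ii) Let $(\Sigma_j)$ start at $\Sigma$, and put $R_j=\|H^{1/2}(\Sigma_j+I)^{-1}H^{1/2}\|$. If $d\le(1-\eta)s$ and $s\ge s_0(j,p,\eta)$, then $\|R_j\|_{L_p}\lesssim_{j,p,\eta}1$.*

*Proof.* (i) Conditionally on $C_{j-1}$, the trace of $C_j$ is a nonnegative combination of squared standard Gaussians with total weight $\operatorname{tr}C_{j-1}$. Minkowski's inequality gives $\|\operatorname{tr}C_j\|_{L_p}\lesssim_p\|\operatorname{tr}C_{j-1}\|_{L_p}$. Now apply (G1) conditionally on $C_{j-1}$, use Cauchy–Schwarz, and induct on $j$.

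(ii) Let $L=2/\eta$. Split the coordinates into a head, where $\lambda_i>L$, and a tail. The head has at most $(1+1/L)d\le(1-\eta/2)s$ coordinates. The tail block of $\Sigma$ has norm at most $L$ and trace at most $(1+L)d$. Each diagonal block of $(\Sigma_j)$ is itself a Wishart chain.

Let $\beta^2$ be the norm of the tail block of $\Sigma_j$. Its moments are bounded by (i). The head block of $\Sigma_j$ dominates $\alpha^2$ times that of $\Sigma$, where $\alpha$ is a product of $j$ independent variables of the form $\sigma_{\min}/\sqrt s$. By (G2), any fixed moment of $1/\alpha$ is bounded for large $s$. If the head has one coordinate, append a Gaussian column to apply (G2). If it is empty, take $\alpha=1$.

For a vector $x$ with head part $x_0$,
$$\alpha\|x_0\|_\Sigma\le\|x_0\|_{\Sigma_j}\le\|x\|_{\Sigma_j}+\beta\|x\|,\qquad \|x\|_H^2\le\|x_0\|_\Sigma^2+(1+L)\|x\|^2 .$$
Hence $R_j\le(1+\beta^2)/\alpha^2+1+L$, and Hölder's inequality finishes the proof. ∎

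## C Proof of Theorem 2.1

Normalize $\|b\|=1$. Constants may depend on $m,\eta,K$. Change coordinates so that the chain starts at $C_0=B^\top B$, where $B=[AH^{-1/2}\ \ b]$. Then $\|C_0\|\le2$ and $\operatorname{tr}C_0=d+1$, which is at most $s$ for large $s$.

**Reduction to a polynomial.** For a positive semidefinite $X$ of size $r+1$, let $X_{11}$ be its leading $r\times r$ block and $X_{12}$ the adjacent column. Put $\Delta=X_{11}-(C_0)_{11}$. For a unit vector $v$, the inner product of $H^{1/2}v$ with the plug-in solution is
$$F(X)=v^\top(I+\Delta)^{-1}z.$$
Here $z=X_{12}$ for the classic sketch and $z=(C_0)_{12}$ for the Hessian sketch. Let $P(X)=\sum_{i<2m}v^\top(-\Delta)^iz$. Then $P(C_0)=F(C_0)$ and
$$|F(X)-P(X)|\le\|\Delta\|^{2m}\,\|(I+\Delta)^{-1}\|\,\|z\|.$$
At $X=C_j$, the middle factor is $R_j$. Lemma B.1 and Hölder's inequality give $\mathbb E|F(C_j)-P(C_j)|\lesssim((d+1)/s)^m$ for $j\le m$. The same bound holds at each $\hat C_{s_j}$. It remains to bound the bias for $P$.

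**Counting traces.** Call a function a *word with $l$ loops* if it is a product of one factor $a^\top XM_1X\cdots Xa'$ and $l$ factors $\operatorname{tr}(XM_1'\cdots XM_i')$ with $i\ge1$. The fixed vectors and matrices must have bounded norms, and $X$ may occur at most $2m$ times. Since $|\operatorname{tr}(C_0M)|\le(d+1)\|M\|$, such a word is $O((d+1)^l)$ at $C_0$. Up to an additive constant, $P$ is a sum of boundedly many words without loops.

Let $\mathcal T_sW(C)=\mathbb EW(\hat C)$, with $\hat C$ as in (G1). Suppose that $X$ occurs $j$ times in a word $W$. These occurrences define a pairing $\pi_0$ of $2j$ index positions. Wick's formula gives
$$\mathcal T_sW=\sum_\pi s^{-|\pi|}W_\pi .$$
The sum is over all pairings $\pi$. The word $W_\pi$ places the copies of $X$ along $\pi$ instead of $\pi_0$, and $|\pi|$ is $j$ minus the number of cycles of $\pi\cup\pi_0$. Indeed, the normalization contributes $s^{-j}$, and each cycle leaves one sample index free.

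Only $\pi_0$ has $|\pi|=0$. A cycle containing $i$ pairs of $\pi_0$ can be produced by $i-1$ exchanges of partners between two pairs. So $\pi$ is reached from $\pi_0$ in $|\pi|$ exchanges, and each exchange creates at most one loop. Therefore
$$\mathcal T_sW-W=\sum_{\ell\ge1}s^{-\ell}W_\ell, \tag{4}$$
where the sum is finite and $W_\ell$ does not depend on $s$. Each $W_\ell$ is a sum of boundedly many words with at most $\ell$ more loops than $W$.

The bootstrap bias for $P$ is $-(I-\mathcal T_s)^mP(C_0)$. Applying (4) $m$ times leaves boundedly many terms of size $O(((d+1)/s)^\ell)$, all with $\ell\ge m$. For aggregation, $\sum_jc_j=1$ and $\sum_jc_js_j^{-\ell}=0$ for $1\le\ell<m$, so again only terms with $\ell\ge m$ survive. Taking the supremum over $v$ proves the upper bound.

**Sharpness.** The inverse Wishart mean gives $\mathbb E\Sigma_j^{-1}=(s/(s-r-1))^j\Sigma^{-1}$. Dominated convergence as $\gamma\downarrow0$ and the binomial theorem yield (2) for the bootstrap.

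For aggregation, the $c_j$ are the Lagrange weights at $0$ for the nodes $1/s_j$. Apply them to $x\mapsto(1-(r+1)x)^{-1}$. The divided difference of this function at $0,1/s_1,\dots,1/s_m$ is $\prod_j\frac{r+1}{1-(r+1)/s_j}$. Newton's remainder formula then gives (2).

Finally, if $b$ lies in the range of $A$, then $\|x^*\|_H\to\|b\|$ and $d\to r$ as $\gamma\downarrow0$. So (2) matches the upper bound. ∎

## D Proof of Theorem 3.1 and Lemma 3.2

### D.1 A mixture identity

For fixed $U$, the matrix $G=\sqrt s\,U_\perp^\top S$ is a standard Gaussian $\nu\times n$ matrix, and $(Z_U,y_U)=(GA,Gb)$. It is independent of $U^\top Z$, whose two rows are independent $\mathcal N(0,\Sigma)$ vectors. Hence
$$\mathbb E\exp(-\tfrac12\|U^\top Z\|_F^2)=\det(I+\Sigma)^{-1}. \tag{5}$$

Write the columns of $GA$ as $\sqrt{\lambda_i}\,g_i$. The $g_i$ are independent standard Gaussian vectors. For a set $T$, let $G_T=(g_i)_{i\in T}$ and $\lambda_T=\prod_{i\in T}\lambda_i$. Expansion in principal minors gives
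$$\det(tI_\nu+Z_UZ_U^\top)=\sum_{|T|\le\nu}t^{\nu-|T|}\lambda_T\det(G_T^\top G_T). \tag{6}$$

For $|T|=k\le\nu$, set $L_T=\frac{(\nu-k)!}{\nu!}\det(G_T^\top G_T)$. This determinant is a product of independent $\chi^2$ variables with $\nu,\dots,\nu-k+1$ degrees of freedom. Thus
$$\mathbb EL_T=1,\qquad \mathbb EL_T^2=\frac{(\nu+2)(\nu+1)}{(\nu+2-k)(\nu+1-k)}\le\Big(\frac{\nu+1}{\nu+1-k}\Big)^2. \tag{7}$$

The random set of Section 1.3 takes the value $T$ with probability $\mathbb P(T)=\lambda_T/\det(I+\Sigma)$. Let $\xi_k$ have the Gamma law with shape $\nu+1-k$ and scale one, independently of $G$. For $h\ge0$, equations (5) and (6) give
$$\mathcal E[h]:=\mathbb E\iint w\,h(G,t)\,dt\,dU=\sum_{|T|\le\nu}\mathbb P(T)\,\mathbb E\big[L_T\,h(G,\xi_{|T|})\big]. \tag{8}$$
This extends to every $h$ with $\mathcal E[|h|]<\infty$. In particular, $\mathcal E[1]=\mathbb P(N\le\nu)$.

### D.2 Proof of Theorem 3.1

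We have $\|\phi_h\|\le\|u\|$, $\|\phi_c\|\le\|Gb\|/(2\sqrt t)$ and $\mathbb E\xi_k^{-1/2}\le\sqrt\pi$. By (7) and (8), both estimators are integrable.

Let $Q=Z_U^\top Z_U+tI$. Changing the sign of $g_i$ preserves the weight and changes the sign of $(Q^{-1})_{ij}$ for $j\ne i$. So $\mathcal E[tQ^{-1}]$ is diagonal.

By Cramer's rule, $t(Q^{-1})_{ii}\det(tI_\nu+Z_UZ_U^\top)$ equals the determinant (6) with column $i$ of $Z_U$ deleted. This is the part of the sum (6) over sets not containing $i$. Integrating as in (8),
$$\mathcal E[tQ^{-1}]_{ii}=\mathbb P(i\notin T,\ N\le\nu)=(1-q_i)\,\mathbb P(N_{-i}\le\nu).$$
Since $x_i^*=(1-q_i)u_i$, the formula for $\tilde x_h$ follows.

For the classic sketch, write $b=A\beta+b_\perp$ with $A^\top b_\perp=0$. The vector $Sb_\perp$ is centered and independent of $SA$, so it does not affect the mean, as noted in [1]. Therefore $\mathbb E\tilde x_c=\mathcal E[I-tQ^{-1}]\beta$, and
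$$\mathcal E[I-tQ^{-1}]_{ii}=\mathbb P(i\in T,\ N\le\nu)=q_i\,\mathbb P(N_{-i}\le\nu-1).$$
Since $x_i^*=q_i\beta_i$, the formula for $\tilde x_c$ follows.

All the tail probabilities in the theorem are at most $\mathbb P(N\ge\nu)$. A union bound over sets of size $\nu$ gives $\mathbb P(N\ge\nu)\le d^\nu/\nu!\le\tau$. If $d\le\nu$, use $\mathbb E\theta^N\le e^{d(\theta-1)}$ with $\theta=\nu/d$ to obtain $e^{-d}\tau$. The norm bounds follow because $H$ is diagonal. Finally, $N_{-i}\le r-1$, which gives unbiasedness for $s\ge r+2$. ∎

### D.3 Proof of Lemma 3.2

Let $\mu(Z)=\iint w\,dt\,dU$. This depends only on the eigenvalues of $ZZ^\top$, so we may assume $r=s$. The function $\mu$ is smooth with polynomially bounded derivatives, and $\mu(0)=1$. It suffices to show that
$$\kappa(Z):=-\frac{d}{d\theta}\mu(\sqrt\theta Z)\Big|_{\theta=1}$$
is nonnegative everywhere, since $\mu$ is then nonincreasing along rays. We will find a nonnegative statistic that has the same mean as $\kappa$ under every covariance.

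Let the rows $z_1,\dots,z_s$ of $Z$ be independent $\mathcal N(0,\Sigma)$ vectors. By (8), $\mathbb E\mu(\sqrt\theta Z)$ equals $\mathbb P(N\le\nu)$ computed with $q_i(\theta)=\theta\lambda_i/(1+\theta\lambda_i)$. We have $q_i'(1)=q_i(1-q_i)$ and $\partial_{q_i}\mathbb P(N\le\nu)=-\mathbb P(N_{-i}=\nu)$. Hence
$$\mathbb E\kappa(Z)=\sum_iq_i(1-q_i)\mathbb P(N_{-i}=\nu)=\sum_{|T|=\nu}\mathbb P(T)\sum_{i\notin T}q_i .$$

Now define
$$\psi(Z)=\frac1{\nu!}\,e^{-(\|z_1\|^2+\|z_2\|^2)/2}\det\big(\langle z_j,z_l\rangle\big)_{j,l=2}^s\ \ge0 .$$
In $\mathbb E\psi$, the exponential contributes the factor (5) and changes the covariance of $z_2$ to $\operatorname{diag}(q_i)$. Expand the Gram determinant by Cauchy–Binet. For a square matrix with independent centered entries, the expected squared determinant is the permanent of the matrix of variances. This gives
$$\mathbb E\psi(Z)=\frac1{\det(I+\Sigma)}\sum_{|T'|=\nu+1}\ \sum_{i\in T'}q_i\lambda_{T'\setminus\{i\}}=\mathbb E\kappa(Z).$$

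Let $\bar\psi(Z)$ be the average of $\psi(OZ)$ over Haar-distributed $O\in O(s)$. Both $\bar\psi$ and $\kappa$ depend only on the eigenvalues of $Z^\top Z$. Their means therefore agree for every $\Sigma\succ0$, diagonal or not.

The Wishart laws of $Z^\top Z$ form an exponential family whose natural parameter $\Sigma^{-1}$ ranges over an open set. By uniqueness of Laplace transforms, $\kappa=\bar\psi$ almost everywhere. By continuity, $\kappa=\bar\psi\ge0$ everywhere. ∎

## E Proof of Theorem 3.3

### E.1 Cost and importance weights

Form and diagonalize $ZZ^\top$ in $O(s^2r+s^3)$ operations. In its eigenbasis, $\Omega$ and $V=(ZZ^\top+tI)^{-1}$ are diagonal. Put $\Pi=V-VU(U^\top VU)^{-1}U^\top V$. Schur complement identities give
$$\phi_c=Z^\top\Pi y,\qquad \phi_h=u-Z^\top\Pi Zu,\qquad \det(tI_\nu+Z_UZ_U^\top)=\frac{\det(U^\top VU)}{\det V}.$$
Each draw of $\omega$ together with $\Pi y$ or $\Pi Zu$ costs $O(s)$ operations. The multiplication by $Z^\top$ is done once, after averaging. This proves the cost bound.

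To bound $\omega$, let $B=U^\top\Omega U$. Then $\frac12\operatorname{tr}B=t+1+\frac12\|U^\top Z\|_F^2$. Maximizing over the two eigenvalues of $B$ gives $e^{-\operatorname{tr}B/2}(\det B)^{s/2}\le(s/e)^s$. Also,
$$\det(tI_\nu+Z_UZ_U^\top)\le\det(U_\perp^\top\Omega U_\perp)=\det\Omega\,\det(U^\top\Omega^{-1}U)\le\frac{\det\Omega}{(1+t)^2}.$$
Using $(s/e)^s\le s!/\sqrt{2\pi s}$, we obtain
$$\omega\le\frac{4s\sqrt t\,(s+t)}{(1+t)^2}. \tag{9}$$

### E.2 Bounds for one sketched solution

Assume $p\ge2$ and $\|b\|=\|v\|_{H^{-1}}=1$. From now on, constants depend only on $p$ and $\eta$. Take $s$ large enough that $d\le(1-\eta/2)\nu$.

Write $f(G,t)=\langle v,\phi\rangle$, where $\phi$ is $\phi_c$ or $\phi_h$. Define
$$R=\|H^{1/2}(A^\top G^\top GA/\nu+I)^{-1}H^{1/2}\|,\qquad Y=1+R+\|Gb\|^2/\nu .$$
By Lemma B.1(ii), every fixed moment of $Y$ is bounded when $G$ is standard Gaussian and $s$ is large.

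Put $\zeta=R/\min(t,\nu)$, so that $\|H^{1/2}Q^{-1}H^{1/2}\|\le\zeta$. Then $\|Q^{-1}v\|_H\le\zeta$ and $\|Q^{-1}v\|_Q\le\sqrt\zeta$. The same bounds hold with $u$ in place of $v$, because $\|u\|_{H^{-1}}\le1$. Differentiation gives
$$\nabla_Gf=Ga'a^\top+Gaa'^\top,\qquad a=AQ^{-1}v,$$
where $a'=b-A\phi_c$ or $a'=-A\phi_h$, respectively. Note that $\|a\|\le\zeta$ and $\|Ga\|\le\sqrt\zeta$.

For the classic sketch, compare the sketched objective at $0$ and at its minimizer. This gives $\|\phi_c\|_Q\le\|Gb\|$ and $\|Ga'\|\le\|Gb\|$. Hence $\|\phi_c\|_H\le\sqrt\zeta\|Gb\|$ and $\|a'\|\le1+\sqrt\zeta\|Gb\|$. Since $\partial_tf=-v^\top Q^{-1}\phi_c$,
$$|f|\le\sqrt\zeta\|Gb\|,\qquad \|\nabla_Gf\|_F\le\sqrt\zeta+2\zeta\|Gb\|,\qquad |\partial_tf|\le\zeta^{3/2}\|Gb\|.$$
For the Hessian sketch, $f=tv^\top Q^{-1}u$, and
$$|f|\le t\zeta,\qquad \|\nabla_Gf\|_F\le2t\zeta^{3/2},\qquad |\partial_tf|\le\zeta+t\zeta^2 .$$

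Let $J=[\eta\nu/4,\,2\nu]$. In both cases,
$$|f|\le Y\big(1+\sqrt{\nu/t}+t/\nu\big)\qquad(t>0), \tag{10}$$
while for $t\in J$ we have $\|\nabla_Gf\|_F\lesssim Y^2/\sqrt\nu$ and $|\partial_tf|\lesssim Y^2/\nu$.

Set $t_0=\nu-d\in J$ and $f_0=\mathbb Ef(G,t_0)$, with $G$ standard Gaussian. Then $|f_0|\lesssim1$, and (G3) yields
$$\|f(G,t)-f_0\|_{L_{2p}}\lesssim\nu^{-1/2}+|t-t_0|/\nu\qquad(t\in J). \tag{11}$$

### E.3 Bounds under the weights

On $\{N\le\nu\}$, let $\xi$ be conditionally Gamma with shape $\nu+1-N$, and put $\Lambda=(\nu+1)/(\nu+1-N)$. Cauchy–Schwarz in $G$, together with (7) and (8), gives for $h\ge0$
$$\mathcal E[h]\le\mathbb E\big[\mathbf 1_{N\le\nu}\,\Lambda\,\|h(\cdot,\xi)\|_{L_2(G)}\big]. \tag{12}$$

A Chernoff bound gives $\mathbb P(N>(1-3\eta/8)\nu)\le e^{-c\nu}$. Outside this event, $\Lambda\lesssim1$ and the shape of $\xi$ lies in $[3\eta\nu/8,\nu+1]$. On all of $\{N\le\nu\}$, we have $\Lambda\le\nu+1$. With Gamma tail bounds, this gives
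$$\mathbb P(N>\nu)+\mathbb P(N\le\nu,\ \xi\notin J)\lesssim e^{-c\nu},\qquad \|\Lambda\mathbf 1_{N\le\nu}\|_{L_2}\lesssim1 . \tag{13}$$

Write $\xi-t_0=(\xi-\mathbb E[\xi\mid N])+(d-N)+1$. Rosenthal's inequality, applied to the exponential and Bernoulli sums, gives $\|(\xi-t_0)\mathbf 1_{N\le\nu}\|_{L_{2p}}\lesssim\sqrt\nu$. Combining this with (11)–(13) and Cauchy–Schwarz,
$$\mathcal E\big[|f-f_0|^p\mathbf 1_{t\in J}\big]\lesssim s^{-p/2}. \tag{14}$$

Now consider one importance draw. It satisfies $\mathbb E[\omega h]=\mathcal E[h]$ for functions $h$ of $(G^\top G,t)$. On $J$, (9) and (10) give $\omega\lesssim\sqrt s$ and $|f|\lesssim Y$. Therefore
$$\mathbb E|\omega f\mathbf 1_{t\in J}|^p\lesssim s^{(p-1)/2}\,\mathcal E[Y^p]\lesssim s^{p/2}. \tag{15}$$

For every $t>0$, the same two bounds give
$$\omega^{p-1}|f|^p\lesssim s^{3p}\,Y^p(1+t)^p(1+t^{-1/2}).$$
Multiply by $\mathbf 1_{t\notin J}$ and insert the result into (12). Every shape parameter is at least one, so $\mathbb E[\xi^{-3/4}\mid N]\le\Gamma(1/4)$. Positive moments of $\xi$ are polynomial in $s$. Hölder's inequality and (13) therefore give
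$$\|\omega f\mathbf 1_{t\notin J}\|_{L_p}\lesssim e^{-c's}. \tag{16}$$

### E.4 Conclusion

Let $\mu_J=\iint w\mathbf 1_{t\in J}\,dt\,dU$. By Lemma 3.2, $0\le\mu_J\le1$. Decompose
$$\langle v,\tilde x\rangle-f_0=\iint w\,(f-f_0)\mathbf 1_{t\in J}\,dt\,dU-f_0(1-\mu_J)+\mathbb E[\omega f\mathbf 1_{t\notin J}\mid S].$$
The first term is $O(s^{-1/2})$ in $L_p$, by (14) and Jensen's inequality for a sub-probability measure. For the second, $\mathbb E(1-\mu_J)^p\le1-\mathbb E\mu_J\lesssim e^{-c\nu}$ by (8) and (13). The third is bounded by (16).

Thus $\langle v,\tilde x\rangle$ is within $O(s^{-1/2})$ in $L_p$ of a constant, and hence of its own mean. By Theorem 3.1, that mean differs from $\langle v,x^*\rangle$ by at most $\mathbb P(N\ge\nu)\le e^{-c\nu}$. This proves the bound for $\tilde x$.

Finally, apply the Marcinkiewicz–Zygmund inequality conditionally on $S$ to the $s^2$ draws. By (15) and (16),
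$$\|\langle v,\bar x-\tilde x\rangle\|_{L_p}\lesssim s^{-1}\|\omega f\|_{L_p}\lesssim s^{-1/2}.\qquad∎$$

## F Proof of Theorem 4.1 and Proposition 4.3

Let $r=s+1$. Write $\mathbb E_\pm$ for expectation over a uniform matrix $O\in O(r)$ conditioned on $\det O=\pm1$.

**Lemma F.1.** *For $k\ge1$,*
$$\mathbb E_+\operatorname{tr}O^k-\mathbb E_-\operatorname{tr}O^k=2(-1)^{r-1}\,\mathbf 1\{k\ge r,\ k\equiv r\ (\mathrm{mod}\ 2)\}.$$

*Proof.* We use the eigenvalue intensities that follow from Weyl's integration formula [19, Chapter 3]. Apart from the fixed eigenvalues, the spectrum consists of pairs $e^{\pm i\theta}$ with $\theta\in[0,\pi]$.

| Case | Fixed eigenvalues | $\pi\times$ intensity of $\theta$ |
|---|---|---|
| $r=2l$, $\det O=1$ | none | $l+\sum_{j=1}^{l-1}\cos2j\theta$ |
| $r=2l$, $\det O=-1$ | $1,-1$ | $l-1-\sum_{j=1}^{l-1}\cos2j\theta$ |
| $r=2l+1$, $\det O=1$ | $1$ | $l-\sum_{j=1}^{l}\cos(2j-1)\theta$ |

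Integrate $2\cos k\theta$ and add the contribution of the fixed eigenvalues. The three values of $\mathbb E\operatorname{tr}O^k$ are
$$\mathbf 1\{k\text{ even},\,k<r\},\qquad 2\cdot\mathbf 1\{k\text{ even}\}-\mathbf 1\{k\text{ even},\,k<r\},\qquad 1-\mathbf 1\{k\text{ odd},\,k<r\}.$$
For odd $r$, the map $O\mapsto-O$ gives the remaining case. Subtraction proves the lemma. ∎

### F.1 Proof of Theorem 4.1

**The instances.** Put $\varepsilon=\delta/r$ and $u=\frac12\sqrt\varepsilon\,e_1$. For $O\in O(r)$, define
$$M_O=\frac{(1+\rho^2)I+\rho(O+O^\top)}{(1-\rho)^2},\qquad \Sigma_O=(1+\varepsilon)M_O-I,\qquad C_O=\begin{pmatrix}\Sigma_O&u\\u^\top&1\end{pmatrix}.$$
The spectrum of $M_O$ lies in $[1,1/(1-\delta)]$. Hence $\Sigma_O\succeq\varepsilon I$ and $C_O\succ0$. Take $[A\ b]=C_O^{1/2}$. Then $\|b\|=1$, $A^\top b=u$, and
$$d\le r\Big(1-\frac{1-\delta}{1+\varepsilon}\Big)<r(\delta+\varepsilon)=D .$$

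**The two priors produce the same data.** The rows of $(Z,y)$ are independent $\mathcal N(0,C_O)$ vectors. Their joint characteristic function at $(\Theta,\vartheta)\in\mathbb R^{s\times r}\times\mathbb R^s$ depends on $O$ only through $\operatorname{tr}(\Theta O\Theta^\top)$.

Since $r>s$, the matrix $\Theta$ has a unit null vector $z$. The reflection $F=I-2zz^\top$ satisfies $\Theta F=\Theta$. So $O\mapsto FO$ preserves this trace and exchanges the uniform laws on the two components of $O(r)$. The two mixture laws of $(Z,y)$ are therefore identical. The remaining observation $A^\top b$ is constant.

To apply Fubini's theorem, suppose that $\hat x$ is integrable at every instance with $d\le D$. Fix $O$. For small $\varepsilon'>0$, the matrix $C_O+\varepsilon'I$ defines an admissible instance with the same $u$. A constant multiple of its Gaussian density dominates the densities for all $C_{O'}$ with $O'$ near $O$. By compactness, $\mathbb E[\|\hat x\|\mid O]$ is bounded on $O(r)$. Consequently,
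$$\mathbb E_+\mathbb E[\hat x_1\mid O]=\mathbb E_-\mathbb E[\hat x_1\mid O]. \tag{17}$$

**The targets differ.** The Poisson kernel expansion gives
$$M_O^{-1}=\frac{1-\rho}{1+\rho}\sum_{k\in\mathbb Z}(-\rho)^{|k|}O^k .$$
Both priors are invariant under orthogonal conjugation, so $\mathbb E_\pm M_O^{-1}$ are multiples of the identity. Since $x^*=M_O^{-1}u/(1+\varepsilon)$, Lemma F.1 yields
$$|\mathbb E_+x_1^*-\mathbb E_-x_1^*|=\frac{\sqrt\varepsilon}{2(1+\varepsilon)}\cdot\frac1r\cdot\frac{1-\rho}{1+\rho}\cdot\frac{4\rho^r}{1-\rho^2}\ge\frac{\sqrt\varepsilon\,\rho^r}{4r}.$$
By (17), the bias of $\hat x_1$ is at least half of this in absolute value for some $O$. The inequality $\sqrt\varepsilon/r\ge\sqrt D/(s+2)^2$ completes the proof. ∎

### F.2 Proof of Proposition 4.3

Let $r=s+1$, $n=s+2$ and $b=e_{s+1}$. Fix $L>0$ and $\alpha\in\{0,1\}$, and draw $z\sim\mathcal N(0,I_s)$. Let the first $s$ columns of $A$ be $L^2e_1,\dots,L^2e_s$, and let the last be $(Lz,1,\alpha)$. Then $d<s+1$ and $A^\top b=e_r$. A Schur complement gives
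$$x_r^*=\Big(2+\alpha^2+\frac{L^2\|z\|^2}{L^4+1}\Big)^{-1}.$$
As $L\to\infty$, this converges in mean to $1/2$ for $\alpha=0$ and to $1/3$ for $\alpha=1$.

Given $S$, only the last column of $SA$ depends on $(\alpha,z)$. It is Gaussian with mean $S(e_{s+1}+\alpha e_{s+2})$ and covariance $L^2S_1S_1^\top$, where $S_1$ consists of the first $s$ columns of $S$. The matrix $S_1$ is almost surely invertible. By dominated convergence, the total variation distance between the laws of the data under $\alpha=0$ and $\alpha=1$ tends to zero.

Since $|x-\frac12|+|x-\frac13|\ge\frac16$ for every $x$, the sum of the two average risks is at least $\frac16-o(1)$. The worst-case risk is therefore at least $\frac1{12}$. ∎
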